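\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}[2]{D_{\mathrm{KL}}\bigl(#1\,\big\|\,#2\bigr)}

\title{Tempered likelihood-informed dimension reduction\\ for nonlinear forward maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

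\begin{document}
\maketitle

\begin{abstract}
Sampling and emulation in Bayesian inverse problems become cheaper when parameters and observations are projected onto a few directions. The $\alpha$-LIS method of Bouillon and Dunbar selects these directions from an $\alpha$-tempered posterior by minimizing a bound on a Kullback--Leibler error. The bound assumes a subspace logarithmic Sobolev inequality for the joint law of parameters and data, and its output part is minimized numerically over a Grassmann manifold. We show that, under mild regularity, only affine forward maps satisfy this assumption.

We then prove a bound that needs no assumption on the joint law and is never larger than the $\alpha$-LIS bound where the latter applies. Its output part contains no gradients and leads to a closed-form subspace: an eigenspace together with one residual direction. For linear Gaussian problems, this subspace is at least as accurate as every subspace with one dimension fewer. For Lipschitz nonlinear maps, its error is quadratic in the discarded eigenvalues, with the same worst-case rate as for linear maps. Finally, we compute the exact high-dimensional minimax error of data-dependent output reduction, given the law of the discarded signal energy. Tempering attains it, at an explicit value of $\alpha$ that can lie strictly between $0$ and $1$.
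\end{abstract}

\section{Introduction}
Bayesian calibration of a simulator often involves many parameters and many observed quantities. Samplers and emulators scale poorly in both, so it is common to reduce the input and output spaces first. One then wants a guarantee that the reduced posterior is close to the full one.

For the input space, such guarantees are well developed. Likelihood-informed subspaces (LIS) \cite{CMMSS14} come with Kullback--Leibler (KL) error bounds in data-based \cite{ZCLSM22} and data-free \cite{CZ21} forms, and these were sharpened for Gaussian priors in \cite{LCLMZ24}. Their hypotheses concern only the prior.

Less is known for the output space. Baptista, Marzouk and Zahm \cite{BMZ22} bound the error averaged over all data, assuming a subspace logarithmic Sobolev inequality for the \emph{joint} law of parameters and data. For Gaussian noise, Chen, Arnaud, Baptista and Zahm \cite{CABZ24} avoid this assumption, and Doumbouya, Vidard and Zahm \cite{DVZ26} give tighter log-determinant bounds. All of these results are data-free. For a given observation, even the linear Gaussian case has been treated by manifold optimization \cite{GLHK18}, or by averaging out the data-dependent term \cite{HLAE20}.

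Bouillon and Dunbar \cite{BD26} connect the two settings through a family of errors indexed by a temperature $\alpha\in[0,1]$. Their main result bounds this error by integrals over the $\alpha$-tempered posterior, and the minimizing subspaces are called $\alpha$-LIS. To our knowledge, it is the only earlier KL bound for output projections with $\alpha>0$ that is formulated for nonlinear maps. It uses the joint assumption of \cite{BMZ22}. They also ask how the optimization in the output space can be made cheaper, and whether there is an optimal $\alpha$.

\subsection{Our contributions}
We keep the reduced posterior and the error measure of \cite{BD26}, and improve the bound.
\begin{enumerate}
\item[(C1)] We prove that the joint assumption forces the forward map to be affine (Theorem~\ref{thm:affine}), and we remove it (Theorem~\ref{thm:main}). The new output bound holds for every prior, square-integrable forward map, observation and $\alpha$. It implies the bound of \cite{BD26}. At $\alpha=0$, its minimum over subspaces is at most that of the bounds in \cite{CABZ24,DVZ26}, and can be smaller by an arbitrary factor.
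\item[(C2)] We replace the manifold optimization by one eigendecomposition. The resulting space has an error bound in terms of eigenvalues, and is optimal up to one dimension for linear Gaussian problems (Theorem~\ref{thm:closed}). For Lipschitz maps we obtain explicit constants and the optimal rate (Theorem~\ref{thm:lip}).
\item[(C3)] We show that the new bound is asymptotically attained for every $\alpha$, and that its minimum over $\alpha$ gives the minimax error among all data-dependent choices of the output space (Theorem~\ref{thm:minimax}). This identifies an optimal temperature.
\end{enumerate}
The theorems are proved in the appendices.

\section{Bayesian inverse problems and reduced posteriors}\label{sec:bip}
Let $X\in\R^{d_x}$ have prior density $\pi(x)$, and let
\begin{equation}
Y=G(X)+\eta\in\R^{d_y},\qquad \eta\sim\mathcal N(0,I)\ \text{independent of }X.
\end{equation}
Throughout, $G$ is measurable and $\E\norm{G(X)}^2<\infty$. It is continuously differentiable wherever its Jacobian $\nabla G\in\R^{d_y\times d_x}$ appears. We use $\pi$ for all marginal and conditional densities of this model and $\cI$ for mutual information. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order.

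Given orthogonal matrices $[U_r,U_\perp]$ and $[V_s,V_\perp]$, where $U_r$ has $r$ columns and $V_s$ has $s$, write $x_r=U_r^\top x$, $x_\perp=U_\perp^\top x$, $y_s=V_s^\top y$ and $y_\perp=V_\perp^\top y$. The reduced posterior of \cite{BMZ22,BD26} is
\begin{equation}
\pi^*(x\mid y)\coloneqq\pi(x_r\mid y_s)\,\pi(x_\perp\mid x_r).
\end{equation}
If only the output is reduced, it equals
\begin{equation}\label{eq:reduced}
\pi(x\mid y_s)\propto\pi(x)\exp\bigl(-\tfrac12\norm{V_s^\top(y-G(x))}^2\bigr).
\end{equation}
As in \cite{GLHK18,BD26}, a matrix $V_s$ that was chosen using the data is simply inserted into these formulas.

Fix an observation $y^\dagger$ and put $\rho(x)\coloneqq y^\dagger-G(x)$. For $\alpha\in[0,1]$, the tempered posterior $\nu$ and the associated data distribution $p_\alpha$ are
\begin{equation}
\nu(x)\propto\pi(x)\exp\bigl(-\tfrac\alpha2\norm{\rho(x)}^2\bigr),\qquad
p_\alpha(y)\propto\pi(y)\exp\Bigl(-\frac{\alpha\norm{y-y^\dagger}^2}{2(1-\alpha)}\Bigr),
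\end{equation}
with $p_1\coloneqq\delta_{y^\dagger}$. The error introduced in \cite{BD26} is
\begin{equation}
\cE_\alpha(U_r,V_s)\coloneqq\E_{y\sim p_\alpha}\bigl[\KL{\pi(\cdot\mid y)}{\pi^*(\cdot\mid y)}\bigr].
\end{equation}
We write $\cE_\alpha(V_s)$ when $r=d_x$. Thus $\cE_0$ is the average error over all data and $\cE_1$ is the error at $y^\dagger$.

\begin{remark}[Whitening]
A general noise covariance $\Gamma$ is covered by multiplying $Y$ and $G$ by $\Gamma^{-1/2}$, and the column space of $V_s$ by $\Gamma^{1/2}$. This changes neither $\cE_\alpha$ nor the bound of \cite{BD26}.
\end{remark}

\subsection{Data-free output reduction}
Let $\Sigma\coloneqq\Cov(G(X))$. The bound of \cite{CABZ24} for output reduction is $\cE_0(V_s)\le\frac12\Tr[V_\perp^\top\Sigma V_\perp]$. The sharpest earlier bound we know of is \cite[Corollary~2]{DVZ26}:
\begin{equation}\label{eq:dvz}
\cE_0(V_s)\le\tfrac12\log\det(I+\Sigma)-\tfrac12\log\det(I+V_s^\top\Sigma V_s).
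\end{equation}
Principal component analysis minimizes both. The minimum of \eqref{eq:dvz} is $\frac12\sum_{i>s}\log(1+\lambda_i(\Sigma))$.

\subsection{The $\alpha$-LIS bound}
Define
\begin{align}
H^\alpha&\coloneqq\E_\nu\bigl[\nabla G^\top\bigl((1-\alpha)I+\alpha^2\rho\rho^\top\bigr)\nabla G\bigr],\\
J(V_s)&\coloneqq(1-\alpha)\,\E_\nu\norm{V_\perp^\top\nabla G}_F^2+\alpha^2\,\E_\nu\norm{\nabla G^\top V_\perp V_\perp^\top\rho}^2.
\end{align}
The main result of \cite{BD26}, derived in its Appendix~A, is that Assumption~\ref{ass:joint} below implies
\begin{equation}\label{eq:bd}
\cE_\alpha(U_r,V_s)\le\frac{\overline C}2\Tr[U_\perp^\top H^\alpha U_\perp]+\frac{\overline C}2J(V_s).
\end{equation}
The leading eigenvectors of $H^\alpha$ minimize the first term. For $\alpha>0$, the second term is quartic in $V_\perp$.

\section{A gradient-free output bound from tempered distributions}\label{sec:main}

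\subsection{Assumptions}
\begin{definition}[Logarithmic Sobolev inequalities]
A probability measure $\mu$ satisfies the logarithmic Sobolev inequality (LSI) with constant $C$ if
\[
\E_\mu[h\log h]\le\frac C2\,\E_\mu\bigl[h\norm{\nabla\log h}^2\bigr]
\]
for all positive, locally Lipschitz $h$ with $\E_\mu h=1$. A density satisfies the subspace LSI with constant $C$ if its normalized restriction to each affine subspace on which it has finite positive mass satisfies the LSI with constant $C$.
\end{definition}
The LSI implies the Poincar\'e inequality $\Var_\mu(f)\le C\,\E_\mu\norm{\nabla f}^2$ \cite[Chapter~5]{BGL14}. The following two assumptions are made in \cite{BD26}.

\begin{assumption}\label{ass:prior}
The subspace LSI holds for $\pi(x)$, with constant $C$.
\end{assumption}
\begin{assumption}\label{ass:joint}
The subspace LSI holds for $\pi(x,y)$, with constant $\overline C$.
\end{assumption}

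The first holds for every strongly log-concave prior. The second is known to be hard to verify \cite{CABZ24}. In fact, it excludes nonlinear problems.

\begin{theorem}\label{thm:affine}
Suppose that the prior density vanishes outside an open convex set $\Omega$, that its logarithm is locally bounded in $\Omega$, and that $G$ is continuous. If Assumption~\ref{ass:joint} holds, then $G$ is affine on $\Omega$.
\end{theorem}

The same restriction therefore applies to \cite[Theorem~1]{BMZ22} in the case of additive Gaussian noise. The derivation of \eqref{eq:bd} uses Assumption~\ref{ass:joint} through a weaker consequence, a uniform LSI for the posteriors \eqref{eq:reduced}, to which Theorem~\ref{thm:affine} does not apply. We will not need that consequence either.

\subsection{Definition of the new bound}
\begin{definition}\label{def:bound}
Let $X\sim\nu$ and $Z_t\coloneqq\sqrt t\,G(X)+\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $X$. Set
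\begin{equation}
S\coloneqq\Cov_\nu(G),\qquad S_t\coloneqq\E\bigl[\Cov(G(X)\mid Z_t)\bigr],\qquad M^\alpha\coloneqq\int_0^{1-\alpha}S_t\,\mathrm dt.
\end{equation}
With the discarded misfit $R(x)\coloneqq\frac12\norm{V_\perp^\top\rho(x)}^2$, set
\begin{equation}
\Lambda_\alpha(V_s)\coloneqq\log\E_\nu e^{\alpha R}-\alpha\,\E_\nu R,\qquad
\cB_\alpha(V_s)\coloneqq\tfrac12\Tr[V_\perp^\top M^\alpha V_\perp]+\Lambda_\alpha(V_s).
\end{equation}
\end{definition}

The law of $X$ given $Z_t$ is an $(\alpha+t)$-tempered posterior for simulated data. So the diagnostic matrix $M^\alpha$ accumulates output covariances over the temperatures from $\alpha$ to $1$. The term $\Lambda_\alpha$ accounts for the temperatures from $0$ to $\alpha$. Both depend only on the law of $\rho$ under $\nu$.

\begin{theorem}[Main bound]\label{thm:main}
Let $\alpha\in[0,1]$, and let $y^\dagger$, $U_r$ and $V_s$ be arbitrary.
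\begin{enumerate}
\item[(a)] With no assumption on the prior, $M^\alpha\preceq\log(I+(1-\alpha)S)$ and
\begin{equation}\label{eq:main-out}
\frac{1-\alpha}2\Tr[V_\perp^\top S_{1-\alpha}V_\perp]\le\cE_\alpha(V_s)\le\cB_\alpha(V_s)<\infty.
\end{equation}
\item[(b)] Under Assumption~\ref{ass:prior},
\begin{equation}\label{eq:main}
\cE_\alpha(U_r,V_s)\le\frac C2\Tr[U_\perp^\top H^\alpha U_\perp]+\cB_\alpha(V_s).
\end{equation}
\item[(c)] Under the hypotheses of Theorem~\ref{thm:affine}, including Assumption~\ref{ass:joint}, one may take $C=\overline C$, and $\cB_\alpha(V_s)\le\frac12\overline C\,J(V_s)$. Hence \eqref{eq:main} implies \eqref{eq:bd}.
\end{enumerate}
\end{theorem}

At $\alpha=1$, the upper bound in \eqref{eq:main-out} is an identity. Section~\ref{sec:results} turns $\Lambda_\alpha$ into eigenvalue estimates, and Section~\ref{sec:alpha} shows that its exponential moment cannot be avoided.

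\begin{remark}[Comparison with data-free bounds]
At $\alpha=0$ we have $\Lambda_0=0$ and $S=\Sigma$, so
\[
\min_{V_s}\cB_0(V_s)=\frac12\sum_{i>s}\lambda_i(M^0)\le\frac12\sum_{i>s}\log(1+\lambda_i(\Sigma)).
\]
The right side is the minimum of \eqref{eq:dvz}, and the ratio of the two sides is unbounded. Indeed, $\frac12\Tr M^0=\cI(X;Y)$ by \eqref{eq:immse} below. If $G$ takes $N$ values, the left side is thus at most $\log N$. The right side diverges when $G$ is multiplied by a growing constant, provided $s<\operatorname{rank}\Sigma$.
\end{remark}

\begin{remark}[Approximating $M^\alpha$]\label{rem:denoise}
For any estimator of $G(X)$ from $Z_t$, the second-moment matrix of its error dominates $S_t$. Substituting that matrix for $S_t$ therefore preserves the upper bounds. Such an estimator can be fitted by adding noise to stored model outputs, with no new evaluations of $G$.
\end{remark}

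\section{Results on closed-form output spaces}\label{sec:results}
The observation enters $R$ through a single vector. We remove it by keeping that vector in the reduced space.

\begin{definition}[Anchored space]
Let $\cW\subset\R^{d_y}$ be a subspace of dimension $s-1<d_y$, and let $m\in\R^{d_y}$. The anchored space for $(\cW,m)$ is $\cW+\operatorname{span}\{y^\dagger-m\}$, completed arbitrarily to dimension $s$ if $y^\dagger-m\in\cW$. We write $\widehat V_s$ for an orthonormal basis.
\end{definition}

\subsection{Spaces from the tempered covariance}
Let $\kappa$ be the smallest nonnegative constant such that
\begin{equation}\label{eq:kappa}
\log\E_\nu\exp\bigl(v^\top(G-\E_\nu G)\bigr)\le\tfrac\kappa2\,v^\top Sv\qquad\text{for all }v\in\R^{d_y}.
\end{equation}

\begin{theorem}\label{thm:closed}
Let $\cW$ be spanned by $s-1$ leading eigenvectors of $S$, let $m=\E_\nu G$, and put $\sigma_i\coloneqq\lambda_i(S)$.
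\begin{enumerate}
\item[(a)] If $\alpha>0$, then $\kappa<\infty$ for every prior and every $G$. If also $\alpha\kappa\sum_{i\ge s}\sigma_i\le\frac12$, then
\begin{equation}
\cB_\alpha(\widehat V_s)\le\frac12\sum_{i\ge s}\log\bigl(1+(1-\alpha)\sigma_i\bigr)+2\Bigl(\alpha\kappa\sum_{i\ge s}\sigma_i\Bigr)^2.
\end{equation}
\item[(b)] Suppose that $G(X)$ is Gaussian under the prior, and put $\lambda_i\coloneqq\lambda_i(\Sigma)$ and
\[
f_\alpha(\lambda)\coloneqq\frac12\Bigl(\log(1+\lambda)-\frac{\alpha\lambda}{1+\alpha\lambda}\Bigr).
\]
Then, for every $\alpha\in[0,1]$ and every $y^\dagger$,
\begin{equation}\label{eq:gauss-opt}
\cE_\alpha(\widehat V_s)\le\cB_\alpha(\widehat V_s)\le\sum_{i\ge s}f_\alpha(\lambda_i)\le\inf_{V_{s-1}}\cE_\alpha(V_{s-1}).
\end{equation}
\end{enumerate}
\end{theorem}

The right side of \eqref{eq:gauss-opt} is the best possible true error. With one extra dimension, the anchored space therefore matches or beats the global minimizer of $J$. For $\alpha=1$, it also matches or beats the solution of the Grassmann problem in \cite[Section~3.1]{GLHK18}. The case $\alpha=0$ of the last inequality is \cite[Theorem~3.6]{GLHK18}.

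\subsection{Explicit constants for Lipschitz maps}
The constant $\kappa$ may be large or unknown. The next result uses only properties of the prior and of $\nabla G$.

\begin{theorem}\label{thm:lip}
Let the prior satisfy the LSI with constant $C$, and let $C\,\nabla G(x)\nabla G(x)^\top\preceq B$ for all $x$. Put $\lambda_i\coloneqq\lambda_i(B)$. Let $\cW$ be spanned by $s-1$ leading eigenvectors of $B$, let $Q$ be the orthogonal projector onto $\cW^\perp$, and let $m$ be the prior mean of $G$.
\begin{enumerate}
\item[(a)] For every $\alpha\in[0,1]$ and every $y^\dagger$,
\begin{equation}
\cB_\alpha(\widehat V_s)\le(1-\alpha)\epsilon+\tfrac92\alpha^2\epsilon^2,\qquad \epsilon\coloneqq\sum_{i\ge s}\lambda_i+2\alpha\lambda_sD,
\end{equation}
where $D\coloneqq\norm{(I-Q)(y^\dagger-m)}^2+2\norm{B^{1/2}Q(y^\dagger-m)}^2+\Tr B$.
\item[(b)] If $\lambda_s\le\frac14$, then the error at the observed data satisfies
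\begin{equation}\label{eq:hs}
\E_{y^\dagger\sim\pi(y)}\bigl[\cE_1(\widehat V_s)\bigr]\le8\sum_{i\ge s}\lambda_i^2.
\end{equation}
\end{enumerate}
\end{theorem}

The Poincar\'e inequality gives $\Sigma\preceq B$. For data drawn from the model, the mean of $D$ is thus at most $s+(3+2\lambda_s)\Tr B$, with no explicit dependence on $d_x$ or $d_y$.

The bound \eqref{eq:hs} is optimal up to a factor $50$ and one dimension. To see this, take a standard normal prior and $G(x)=B^{1/2}x$. Since $f_1'(\lambda)=\lambda/(2(1+\lambda)^2)$, we have $f_1(\lambda)\ge\frac4{25}\lambda^2$ on $[0,\frac14]$. By \eqref{eq:gauss-opt}, every space of dimension $s-1$ then has error at least $\frac4{25}\sum_{i\ge s}\lambda_i^2$, for every $y^\dagger$.

\begin{example}[Polynomial decay]
If $\lambda_i\asymp i^{-p}$ with $p>1$, then \eqref{eq:hs} is $O(s^{1-2p})$ for every nonlinear map in the class. By \eqref{eq:gauss-opt} with $\alpha=0$, data-free spaces have mean error of order at least $s^{1-p}$ already for the linear map above, when $d_y\ge2s$.
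\end{example}

\section{Application to the choice of temperature}\label{sec:alpha}
To compare temperatures we need a criterion that does not depend on $\alpha$. A \emph{rule} is a measurable choice of $V_s$ as a function of $Y$ and of independent randomness. Its \emph{risk} is the mean error at the observed data,
\begin{equation}
\cR\coloneqq\E\bigl[\KL{\pi(\cdot\mid Y)}{\pi(\cdot\mid Y_s)}\bigr],
\end{equation}
with $Y$ drawn from the model and the reduced posterior given by \eqref{eq:reduced}.

\begin{definition}[Tempered rule]
The $\alpha$-tempered rule for $(\cW,m)$ draws $\xi\sim\mathcal N(0,I)$ independently and selects
\[
\cW+\operatorname{span}\bigl\{\sqrt\alpha\,(Y-m)+\sqrt{1-\alpha}\,\xi\bigr\}.
\]
\end{definition}

For $\alpha=0$ this rule is data-free. For $\alpha>0$ it returns the anchored space at $y^\dagger=Y+\sqrt{(1-\alpha)/\alpha}\,\xi$, and $p_\alpha$ is exactly the law of $Y$ given this $y^\dagger$. Adding noise before a data-dependent selection is a device from selective inference \cite{TT18}.

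For a random variable $q\ge0$ with law $\mu$ and finite mean, define
\begin{equation}
F_\mu(\alpha)\coloneqq(1-2\alpha)\,\E q+\log\E e^{\alpha q}\in[0,\infty],\qquad
\varepsilon_n\coloneqq\E\Bigl[q\min\Bigl\{1,\frac{1+2q}n\Bigr\}\Bigr].
\end{equation}
By dominated convergence, $\varepsilon_n\to0$ as $n\to\infty$. Let $\mathcal P_d(\mu)$ be the class of problems with a standard normal prior, $d_y=d$, and $\frac12\norm{G(X)}^2\sim\mu$.

\begin{theorem}\label{thm:minimax}
Let $\mu$ be a law on $[0,\infty)$ with finite mean, and let $\alpha\in[0,1]$.
\begin{enumerate}
\item[(a)] In any problem where the discarded energy $\frac12\operatorname{dist}(G(X),m+\cW)^2$ has law $\mu$, the $\alpha$-tempered rule has risk $\cR_\alpha\le F_\mu(\alpha)+\varepsilon_n$, where $n=\dim\cW^\perp$.
\item[(b)] For $\cW=\{0\}$ and $m=0$, we have $\lim_{d\to\infty}\sup_{\mathcal P_d(\mu)}\cR_\alpha=F_\mu(\alpha)$.
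\item[(c)] Let $1\le s_d=o(d)$. Then
\begin{equation}
\lim_{d\to\infty}\ \sup_{\mathcal P_d(\mu)}\ \inf_{\text{rules}}\ \cR=\min_{\beta\in[0,1]}F_\mu(\beta).
\end{equation}
The infimum is over all rules that select at most $s_d$ directions, including rules tailored to the problem.
\end{enumerate}
\end{theorem}

Part~(a) is obtained by averaging $\cB_\alpha$ over $y^\dagger$. Part~(b) thus shows that, on average, the main bound is asymptotically attained at every temperature.

\begin{corollary}[Optimal temperature]\label{cor:alpha}
If $\E q>0$, then $F_\mu$ has a unique minimizer $\alpha^*$. Moreover, $\alpha^*=0$ exactly when $\E e^{tq}=\infty$ for all $t>0$, and $\alpha^*=1$ exactly when $\E[qe^q]\le2\,\E[q]\,\E[e^q]<\infty$.
\end{corollary}
\begin{proof}
The function $F_\mu$ is lower semicontinuous. It is strictly convex where it is finite, unless $q$ is constant, in which case it is strictly decreasing. If it is finite at some $\alpha>0$, its right derivative at $0$ is $-\E q<0$. If it is finite at $1$, its left derivative there is $\E[qe^q]/\E[e^q]-2\,\E q$.
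\end{proof}

\begin{example}[An interior optimum]
Let $q$ be Gamma distributed with shape $k$ and scale $\lambda$. Then $F_\mu(\alpha)=k[(1-2\alpha)\lambda-\log(1-\alpha\lambda)]$ for $\alpha\lambda<1$, so $\alpha^*=\min\{1,1/(2\lambda)\}$. For $\lambda=1$, the limiting worst-case risks at $\alpha=0$, $\frac12$ and $1$ are $k$, $k\log2$ and $\infty$.
\end{example}

\section{Discussion and recommendations}
The theorems suggest the following procedure for given samples of $\nu$.
\begin{enumerate}
\item \textbf{Inputs.} After whitening, keep the leading eigenvectors of $H^\alpha$, as in \cite{BD26}.
\item \textbf{Outputs.} Keep the leading principal components of the sampled model outputs, and add the mean residual.
\item \textbf{Tails.} If the discarded energy is large or heavy-tailed, keep more components or temper the added direction as in Section~\ref{sec:alpha}.
\end{enumerate}
The reason for the last step is that the anchored space keeps the part of the log-likelihood that is linear in $G-m$, but drops part of the quadratic penalty. Rare, large outputs can then receive too much weight. If $q$ has no exponential moment, Theorem~\ref{thm:minimax}(c) shows that no rule improves on the data-free value $\E q$ in the limiting worst case, even if all polynomial moments of $q$ are finite.

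\section{Conclusions and outlook}
The tempered error bound extends from affine to general nonlinear forward maps once its output term is replaced by $\cB_\alpha$. The new term gives output spaces in closed form and determines a minimax temperature. Several questions remain.
\begin{itemize}
\item Our statements concern exact expectations. Monte Carlo estimates of $\Lambda_\alpha$ may be unreliable when $R$ has heavy tails. The finite-sample sensitivity of $\alpha=1$ reported in \cite{BD26} need not have the same cause as the effect in Section~\ref{sec:alpha}.
\item The input term in \eqref{eq:main} is that of \cite{BD26}. For Gaussian priors, it could be combined with the refinements of \cite{LCLMZ24}.
\item The worst case in Theorem~\ref{thm:minimax} has a flat spectrum. We have not determined the exact minimax risk under a prescribed spectral decay, where Theorem~\ref{thm:lip} gives only the rate.
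\end{itemize}

\appendix
\section{Derivation of the main bound}

\subsection{Proof of Theorem~\ref{thm:affine}}
Suppose that $G$ is not affine on $\Omega$. We construct lines on which the joint density has an arbitrarily deep valley.

A continuous map that preserves midpoints is affine. So there are $x_0$ and $u$ with $x_0\pm u\in\Omega$ and
\[
\Delta\coloneqq G(x_0)-\bar g\ne0,\qquad\text{where }\bar g\coloneqq\tfrac12\bigl(G(x_0+u)+G(x_0-u)\bigr).
\]
These conditions are open in $x_0$. By Fubini's theorem we may thus also assume $\int\pi(x_0+tu)\,\mathrm dt<\infty$. Put
\[
v\coloneqq\tfrac12\bigl(G(x_0+u)-G(x_0-u)\bigr),\qquad e(t)\coloneqq G(x_0+tu)-\bar g-tv,
\]
so that $e(\pm1)=0$ and $e(0)=\Delta$. For $\lambda>0$, restrict the joint density to the line $t\mapsto(x_0+tu,\ \bar g+tv-\lambda\Delta)$. The restriction has finite positive mass, and its normalization is
\[
\mu_\lambda(t)\propto\pi(x_0+tu)\exp\bigl(-\tfrac12\norm{e(t)}^2\bigr)\exp\bigl(-\lambda\Delta^\top e(t)\bigr).
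\]
The first two factors do not depend on $\lambda$ and are bounded above and away from zero on $[-1,1]$. Choose $\delta\in(0,\frac12)$ such that $\Delta^\top e\ge\frac23\norm\Delta^2$ on $[-\delta,\delta]$, while $\Delta^\top e\le\frac13\norm\Delta^2$ on $[-1,-1+\delta]$ and $[1-\delta,1]$. Let $a_\lambda>0$ be the smaller of the $\mu_\lambda$-masses of the last two intervals. Then
\[
\mu_\lambda([-\delta,\delta])\le K e^{-\lambda\norm\Delta^2/3}a_\lambda,
\]
with $K$ independent of $\lambda$.

Let $f$ be smooth, with $f=0$ for $t\le-\delta$ and $f=1$ for $t\ge\delta$. Its mean is at distance at least $\frac12$ from $0$ or from $1$, so $\Var_{\mu_\lambda}(f)\ge a_\lambda/4$. The Poincar\'e inequality on the line now gives
\[
\frac{a_\lambda}4\le\frac{\overline C\,\norm{f'}_\infty^2}{\norm u^2+\norm v^2}\,Ke^{-\lambda\norm\Delta^2/3}a_\lambda,
\]
which fails for large $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
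In this subsection, $(X,Y)$ has the law $p_\alpha(y)\pi(x\mid y)$, and $T\coloneqq1-\alpha$.

\paragraph{An exact decomposition.}
For $\alpha<1$, completing the square gives
\begin{equation}\label{eq:square}
\norm{y-G}^2+\frac\alpha T\norm{y-y^\dagger}^2=\alpha\norm{y^\dagger-G}^2+\frac1T\norm{y-\alpha y^\dagger-TG}^2.
\end{equation}
As in \cite[Appendix~A]{BD26}, it follows that we may realize $(X,Y)$ as
\begin{equation}\label{eq:rep}
X\sim\nu,\qquad Y=\alpha y^\dagger+\sqrt T\,Z_T.
\end{equation}
Now apply \eqref{eq:square} to the $V_\perp$-components only and integrate over $y_\perp$. This shows that the conditional density of $X$ given $Y_s=y_s$ is $\widetilde\pi(x\mid y_s)\propto\pi(x\mid y_s)e^{-\alpha R(x)}$. Equivalently,
\[
\pi(x\mid y_s)=\frac{\widetilde\pi(x\mid y_s)\,e^{\alpha R(x)}}{\E[e^{\alpha R}\mid Y_s=y_s]}.
\]
Both this formula and \eqref{eq:rep} also hold for $\alpha=1$, where $Y=y^\dagger$. The conditional density of $X$ given $Y=y$ is $\pi(x\mid y)$. Taking the expectation of $\log(\pi(X\mid Y)/\pi(X\mid Y_s))$ therefore yields
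\begin{equation}\label{eq:identity}
\cE_\alpha(V_s)=\cI(X;Y\mid Y_s)+\E\Bigl[\log\E[e^{\alpha R}\mid Y_s]-\alpha\,\E[R\mid Y_s]\Bigr].
\end{equation}

\paragraph{First term.}
This term vanishes if $T=0$, so let $T>0$. We use the I-MMSE formula \cite[Theorem~2]{GSV05}. If $A$ is a square-integrable random vector and $\xi$ is an independent standard normal vector, then
\begin{equation}\label{eq:immse}
\cI(A;\sqrt TA+\xi)=\frac12\int_0^T\E\norm[\big]{A-\E[A\mid\sqrt tA+\xi]}^2\,\mathrm dt,
\end{equation}
and the integrand is nonincreasing in $t$. We compare this formula with its projection, as Lehec \cite{Leh13} does for a related representation of entropy. Applying it to $G(X)$ and to $V_s^\top G(X)$ gives
\begin{align*}
\cI(X;Y)&=\tfrac12\Tr M^\alpha,\\
\cI(X;Y_s)&=\frac12\int_0^T\E\norm[\big]{V_s^\top G-\E[V_s^\top G\mid V_s^\top Z_t]}^2\,\mathrm dt\ \ge\ \tfrac12\Tr[V_s^\top M^\alpha V_s].
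\end{align*}
The inequality holds because conditioning on all of $Z_t$ can only lower the mean squared error. Subtracting, we get $\cI(X;Y\mid Y_s)\le\frac12\Tr[V_\perp^\top M^\alpha V_\perp]$.

For the lower bound, note that $V_\perp^\top\xi$ is independent of $(X,Y_s)$. Apply \eqref{eq:immse} to $V_\perp^\top G(X)$ conditionally on $Y_s$, and bound the integrand below by its value at $t=T$. Averaging over $Y_s$ gives $\cI(X;Y\mid Y_s)\ge\frac T2\Tr[V_\perp^\top S_TV_\perp]$.

The best affine estimator of $G(X)$ from $Z_t$ has error covariance $S(I+tS)^{-1}$, which dominates $S_t$. Integrating over $t$ gives $M^\alpha\preceq\log(I+TS)$.

\paragraph{Second term.}
By Jensen's inequality, used once conditionally on $Y_s$ and once for the outer expectation, the second term of \eqref{eq:identity} lies in $[0,\Lambda_\alpha(V_s)]$. Since $R\le\frac12\norm\rho^2$, we have $\E_\nu e^{\alpha R}\le1/\E_\pi e^{-\alpha\norm\rho^2/2}<\infty$. This proves (a).

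For later use, $M^\alpha\preceq TS$ and $\Tr[V_\perp^\top SV_\perp]\le2\,\E_\nu R$ give
\begin{equation}\label{eq:simple}
\cB_\alpha(V_s)\le(1-\alpha)\,\E_\nu R+\Lambda_\alpha(V_s).
\end{equation}

\paragraph{Input space.}
This step follows \cite{ZCLSM22,BD26}. By the chain rule, $\KL{\pi(\cdot\mid y)}{\pi^*(\cdot\mid y)}$ equals
\[
\KL{\pi(x_r\mid y)}{\pi(x_r\mid y_s)}+\int\KL{\pi(x_\perp\mid x_r,y)}{\pi(x_\perp\mid x_r)}\,\pi(x_r\mid y)\,\mathrm dx_r.
\]
By data processing, the first summand has $p_\alpha$-mean at most $\cE_\alpha(V_s)$. By Assumption~\ref{ass:prior}, the second has $p_\alpha$-mean at most $\frac C2\E\norm{U_\perp^\top\nabla G(X)^\top(Y-G(X))}^2$. By \eqref{eq:rep}, $Y-G(X)=\alpha\rho(X)+\sqrt T\xi$, so this equals $\frac C2\Tr[U_\perp^\top H^\alpha U_\perp]$. This proves (b).

\paragraph{Comparison with $J$.}
In (c), $G$ is affine on $\Omega$ by Theorem~\ref{thm:affine}, and we extend it affinely to $\R^{d_x}$. For any matrix $K$, the graph $\{(x,G(x)+K\rho(x))\}$ is then an affine subspace. The joint density on it is proportional to $\pi(x)e^{-\norm{K\rho(x)}^2/2}$. Projection onto $x$ is $1$-Lipschitz, so this density in $x$ satisfies the LSI with constant $\overline C$. Taking $K=0$ and restricting $x$ to affine subspaces gives Assumption~\ref{ass:prior} with $C=\overline C$.

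Taking $K=\sqrt\alpha I$ and $K=\sqrt\alpha V_sV_s^\top$ gives the LSI for $\nu$ and for $\nu'\propto\nu e^{\alpha R}$. The Poincar\'e inequality for $\nu$ and the LSI for $\nu'$ yield
\begin{align*}
\Tr[V_\perp^\top M^\alpha V_\perp]&\le T\Tr[V_\perp^\top SV_\perp]\le\overline C\,T\,\E_\nu\norm{V_\perp^\top\nabla G}_F^2,\\
\Lambda_\alpha(V_s)&=\KL\nu{\nu'}\le\tfrac12\overline C\alpha^2\,\E_\nu\norm{\nabla G^\top V_\perp V_\perp^\top\rho}^2.
\end{align*}
Half of the first line plus the second is the claim. \qed

\section{Error bounds for anchored spaces}\label{app:anchored}
Let $Q$ be the orthogonal projector onto $\cW^\perp$, and put
\[
g\coloneqq Q(G-m),\qquad q\coloneqq\tfrac12\norm g^2,\qquad z\coloneqq Q(y^\dagger-m),\qquad n\coloneqq\dim\cW^\perp.
\]
For an anchored space, $V_\perp^\top\rho=-V_\perp^\top(G-m)=-V_\perp^\top g$. Hence
\begin{equation}\label{eq:Rq}
0\le R\le q,\qquad\text{and}\qquad R=q-qc\quad\text{if }z\ne0,
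\end{equation}
where $c$ is the squared cosine of the angle between $g$ and $z$, with $c\coloneqq0$ if $g=0$. We also write $\psi(t)\coloneqq e^t-1-t$. Since $\log a\le a-1$, every integrable $f$ satisfies
\begin{equation}\label{eq:psi}
\log\E e^f-\E f\le\E\psi(f).
\end{equation}

\begin{lemma}\label{lem:angle}
Fix $g\in\R^n$ and let $z=\sqrt\alpha\,g+\zeta$, where $\zeta$ is standard normal and $\alpha\in[0,1]$. Then $\E c\le\min\{1,(1+\norm g^2)/n\}$.
\end{lemma}
\begin{proof}
For $g\ne0$ we have $c=A/(A+\chi)$, where $\chi\sim\chi^2_{n-1}$ is independent of the noncentral chi-squared variable $A=(g^\top z)^2/\norm g^2$. The law of $A$ is that of $\chi^2_{1+2N}$, with $N$ Poisson of mean $\alpha\norm g^2/2$. Thus $\E[c\mid N]=(1+2N)/(n+2N)\le\min\{1,(1+2N)/n\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}
Put $\varphi_1(\sigma)\coloneqq\frac12\log(1+(1-\alpha)\sigma)$. The columns of $V_\perp$ lie in $\cW^\perp$, so Theorem~\ref{thm:main}(a) gives
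\begin{equation}\label{eq:first}
\tfrac12\Tr[V_\perp^\top M^\alpha V_\perp]\le\sum_{i\ge s}\varphi_1(\sigma_i).
\end{equation}

\paragraph{General maps.}
If $\alpha>0$, then $\E_\nu e^{\alpha\norm\rho^2/2}<\infty$. So $G-m$ is a centered sub-Gaussian vector under $\nu$, and the left side of \eqref{eq:kappa} is at most a constant times $\norm v^2$. This vector lies almost surely in the range of $S$, on which $S$ is positive definite. Hence $\kappa<\infty$.

Let $\tau\coloneqq\sum_{i\ge s}\sigma_i$. If $\tau=0$, then $R=0$ almost surely. Otherwise let $t\coloneqq1/(2\kappa\tau)\ge\alpha$. Linearizing the square with a standard normal $\zeta$, as in \cite{HKZ12}, gives
\[
\E_\nu e^{tR}=\E_\zeta\E_\nu e^{\sqrt t\,\zeta^\top V_\perp^\top(G-m)}\le\det(I-t\kappa V_\perp^\top SV_\perp)^{-1/2}\le(1-t\kappa\tau)^{-1/2}=\sqrt2.
\]
The power series of $\psi$ shows that $\psi(\alpha R)\le(\alpha/t)^2\psi(tR)$. By \eqref{eq:psi}, $\Lambda_\alpha\le4(\sqrt2-1)(\alpha\kappa\tau)^2\le2(\alpha\kappa\tau)^2$. With \eqref{eq:first}, this proves (a).

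\paragraph{Gaussian outputs.}
Under $\nu$, the vector $G$ is Gaussian with covariance $S=\Sigma(I+\alpha\Sigma)^{-1}$. So $\sigma_i=\lambda_i/(1+\alpha\lambda_i)$ and $\alpha S\prec I$. Put $\varphi_2(\sigma)\coloneqq-\frac12\log(1-\alpha\sigma)-\frac12\alpha\sigma$. Both $\varphi_1$ and $\varphi_2$ are nonnegative and nondecreasing, and $\varphi_1(\sigma_i)+\varphi_2(\sigma_i)=f_\alpha(\lambda_i)$. For $\zeta\sim\mathcal N(b,K)$ with $\alpha K\prec I$, Gaussian integration gives
\begin{equation}\label{eq:gauss-mgf}
\log\E e^{\alpha\norm\zeta^2/2}-\frac\alpha2\E\norm\zeta^2=\sum_j\varphi_2(\lambda_j(K))+\frac{\alpha^2}2\,b^\top K(I-\alpha K)^{-1}b.
\end{equation}
For the anchored space, apply this with $b=0$ and $K=V_\perp^\top SV_\perp$. Cauchy interlacing within $\cW^\perp$ gives $\lambda_j(K)\le\sigma_{s-1+j}$, so $\Lambda_\alpha\le\sum_{i\ge s}\varphi_2(\sigma_i)$. Adding \eqref{eq:first} proves the upper bound in \eqref{eq:gauss-opt}.

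For the lower bound, take any $V_k$ with $k=s-1$ columns, and use the law \eqref{eq:rep}. Given $Y_k$, the vector $V_\perp^\top G$ is Gaussian with a deterministic covariance $K\preceq V_\perp^\top SV_\perp$. The first term of \eqref{eq:identity} equals $\sum_j\varphi_1(\lambda_j(K))$. By \eqref{eq:gauss-mgf}, the second is at least $\sum_j\varphi_2(\lambda_j(K))$. It remains to show that $\lambda_j(K)\ge\sigma_{k+j}$.

If $\alpha=1$, then $K=V_\perp^\top SV_\perp$ and this is Cauchy interlacing. If $T=1-\alpha>0$, then $I+TK$ is the covariance of $V_\perp^\top Z_T$ given $V_k^\top Z_T$. Thus $(I+TK)^{-1}=V_\perp^\top(I+TS)^{-1}V_\perp$. By interlacing, the $j$th smallest eigenvalue of this matrix is at most $(1+T\sigma_{k+j})^{-1}$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}
We use three known consequences of the LSI with constant $C$. If $f$ is Lipschitz with $C\operatorname{Lip}(f)^2\le\ell$, then
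\begin{equation}\label{eq:herbst}
\log\E e^{f-\E f}\le\frac\ell2,\qquad\text{and}\qquad\log\E e^{tf^2}\le\frac{t\,\E f^2}{1-2t\ell}\quad\text{for }t\ge0,\ 2t\ell<1.
\end{equation}
If $f$ is locally Lipschitz and integrable, then
\begin{equation}\label{eq:bg}
\E e^{f-\E f}\le\E e^{C\norm{\nabla f}^2}.
\end{equation}
The first is Herbst's bound \cite[Chapter~5]{BGL14}. For the other two, see \cite{AMS94} and \cite[Section~2]{BG99}.

Recall that $\Sigma\preceq B$, and put $\tau\coloneqq\sum_{i\ge s}\lambda_i$, so that $2\,\E_\pi q\le\tau$. If $\lambda_s=0$, then $g=0$ and there is nothing to prove, so assume $\lambda_s>0$.

\paragraph{A fixed observation.}
For $t\in[0,1]$ let $\nu_t\propto\nu e^{t\alpha R}$. Taylor's formula for $t\mapsto\log\E_\nu e^{t\alpha R}$ and \eqref{eq:Rq} give
\begin{equation}\label{eq:taylor}
\Lambda_\alpha=\alpha^2\int_0^1(1-t)\Var_{\nu_t}(R)\,\mathrm dt\le\frac{\alpha^2}2\sup_t\E_{\nu_t}q^2.
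\end{equation}
Expanding $\norm\rho^2=\norm{(I-Q)\rho}^2+\norm{z-g}^2$ shows that
\[
\nu_t\propto\pi\exp(\alpha z^\top g-\alpha\Psi_t),\qquad\Psi_t\coloneqq\tfrac12\norm{(I-Q)\rho}^2+q-tR,
\]
and $0\le\Psi_t\le\Psi_0$. Since $\E_\pi g=0$, Jensen's inequality bounds the normalizing constant below by $e^{-\alpha\E_\pi\Psi_0}$. Moreover, $2\,\E_\pi\Psi_0\le\norm{(I-Q)(y^\dagger-m)}^2+\Tr B$.

Let $b\coloneqq4\lambda_s$. We apply the Cauchy--Schwarz inequality and then \eqref{eq:herbst}, first to $2\alpha z^\top g$ with $\ell=4\alpha^2z^\top Bz$, and then to $\norm g$ with $\ell=\lambda_s$:
\begin{align*}
\log\E_{\nu_t}e^{q/b}&\le\alpha\,\E_\pi\Psi_0+\tfrac12\log\E_\pi e^{2\alpha z^\top g}+\tfrac12\log\E_\pi e^{\norm g^2/b}\\
&\le\alpha\,\E_\pi\Psi_0+\alpha^2z^\top Bz+\frac\tau b\ \le\ \frac{\alpha D}2+\frac\tau b\ =\ \frac\epsilon b.
\end{align*}
Hence $\E_\nu R\le\E_\nu q\le\epsilon$. The function $a\mapsto(1+\log a)^2$ is increasing and concave on $[1,\infty)$, so also $\E_{\nu_t}(b+q)^2\le(b+\epsilon)^2$. Since $b\le4\epsilon$, this gives $\E_{\nu_t}q^2\le\epsilon^2+2b\epsilon\le9\epsilon^2$. Now (a) follows from \eqref{eq:simple} and \eqref{eq:taylor}.

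\paragraph{A typical observation.}
Let $\alpha=1$, $y^\dagger\sim\pi(y)$ and $h\coloneqq\sum_{i\ge s}\lambda_i^2$. Averaging $\E_\nu$ over $y^\dagger$ gives the expectation $\E$ under the model, where $z=g+Q\eta$. By \eqref{eq:Rq} and the Cauchy--Schwarz inequality,
\[
\Lambda_1\le\tfrac12\bigl(\log\E_\nu e^{2q}-2\,\E_\nu q\bigr)+\tfrac12\bigl(\log\E_\nu e^{-2qc}+2\,\E_\nu[qc]\bigr).
\]
Average over $y^\dagger$. Use Jensen's inequality for the first bracket. For the second, use \eqref{eq:psi}, the bound $\psi(-a)\le\min\{a,a^2/2\}$ for $a\ge0$, and $c^2\le c$. This gives
\begin{equation}\label{eq:two}
\E\Lambda_1\le\tfrac12\log\E e^{2(q-\E q)}+\E\bigl[c\min\{q,q^2\}\bigr].
\end{equation}
Put $f\coloneqq\norm{B^{1/2}g}$. Since $Q$ commutes with $B$, we have
\[
C\norm{\nabla q}^2\le f^2,\qquad C\operatorname{Lip}(f)^2\le\lambda_s^2,\qquad\E f^2=\Tr[QBQ\,\Sigma]\le h.
\]
By \eqref{eq:bg} and \eqref{eq:herbst}, the first term of \eqref{eq:two} is at most $\frac12\log\E e^{4f^2}\le2h/(1-8\lambda_s^2)\le4h$.

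By Lemma~\ref{lem:angle} and $(1+2q)\min\{q,q^2\}\le3q^2$, the second term is at most $3\,\E[q^2]/n$. The Poincar\'e inequality gives $\Var(q)\le\E f^2\le h$, and $(\E q)^2\le\tau^2/4\le nh/4$. So the second term is at most $\frac{15}4h$, and $\E\Lambda_1\le8h$. \qed

\section{Derivation of the minimax risk}
This appendix proves Theorem~\ref{thm:minimax}. We keep the notation $g$, $q$, $c$ of Appendix~\ref{app:anchored}.

\subsection{Upper bound}
Let $\alpha>0$ and condition on $y^\dagger=Y+\sqrt{(1-\alpha)/\alpha}\,\xi$. Then $X\sim\nu$, $Y\sim p_\alpha$, and the selected space is the anchored space at $y^\dagger$. So the conditional risk is $\cE_\alpha(\widehat V_s)$. By Theorem~\ref{thm:main}(a), \eqref{eq:simple}, Jensen's inequality and \eqref{eq:Rq},
\[
\cR_\alpha\le\E\,\cB_\alpha(\widehat V_s)\le(1-2\alpha)\,\E[q-qc]+\log\E e^{\alpha q}\le F_\mu(\alpha)+\E[qc].
\]
The vector $\sqrt\alpha\,z$ equals $\sqrt\alpha\,g$ plus an independent standard normal vector on $\cW^\perp$. Lemma~\ref{lem:angle} thus gives $\E[qc]\le\varepsilon_n$.

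For $\alpha=0$, the selected space is independent of $Y$ and contains $\cW$. Theorem~\ref{thm:main}(a) then gives $\cR_0\le\frac12\Tr[Q\Sigma]\le\E q=F_\mu(0)$. This proves (a), and the upper bounds in (b) and (c).

\subsection{Lower bound}
Take $d_x=d$ and $G(x)=\sqrt{2q}\,\theta$, where $\theta=x/\norm x$ and $q$ is a function of $\norm x$ with law $\mu$. Under the prior, $\theta$ is uniform on the sphere and independent of $q$. Here $g=G(X)$.

Consider any rule with at most $s_d$ directions. Let $\Pi$ be the orthogonal projector onto the selected space, and put
\[
w\coloneqq\Pi Y,\qquad\beta\coloneqq\frac{\norm w^2}{\norm Y^2}=\frac{w^\top Y}{\norm Y^2}\in[0,1].
\]
We will see that $\beta$ plays the role of a temperature. The reduced posterior has density $N^{-1}\exp(w^\top G-\frac12\norm{\Pi G}^2)$ with respect to the prior, where $N$ is the normalizing constant. We have $-\E q\le\log N\le\frac12\norm Y^2$, so all terms below are integrable, and
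\begin{equation}\label{eq:risk}
\cR=\cI(X;Y)-\E[w^\top g]+\tfrac12\E\norm{\Pi g}^2+\E\log N.
\end{equation}
We drop the third term, which is nonnegative, and estimate the others uniformly over all rules.

\paragraph{The mutual information.}
The law of $(g,Y)$ is invariant under simultaneous orthogonal transformations. Therefore
\[
\E[g\mid Y]=\frac{a\,Y}{\norm Y^2},\qquad a\coloneqq\E\bigl[g^\top Y\bigm|\norm Y\bigr].
\]
Jensen's inequality and Lemma~\ref{lem:angle} give $\frac12\E\norm{\E[g\mid Y]}^2\le\frac12\E[(g^\top Y)^2/\norm Y^2]\le\varepsilon_d$. By \eqref{eq:immse},
\begin{equation}\label{eq:low1}
\cI(X;Y)\ge\tfrac12\E\norm[\big]{g-\E[g\mid Y]}^2\ge\E q-\varepsilon_d.
\end{equation}

\paragraph{The linear term.}
Conditioning on $Y$ and on the randomness of the rule gives $\E[w^\top g]=\E[\beta a]$. We claim that $a\to2\,\E q$ in $L^1$. Let $\eta_1\coloneqq\theta^\top\eta$ and
\[
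L\coloneqq g^\top Y-2\,\E q=2q+\sqrt{2q}\,\eta_1-2\,\E q,\qquad A\coloneqq(\sqrt{2q}+\eta_1)^2.
\]
The law of $(L,A)$ does not depend on $d$, and $\E L=0$. Also $\norm Y^2=A+\chi$, where $\chi\sim\chi^2_{d-1}$ is independent of $(L,A)$. For $d\ge4$, the density of $\chi$ is unimodal, with maximum $\delta_d\to0$. Shifting it by $t\ge0$ thus changes it by at most $2\min\{1,t\delta_d\}$ in $L^1$. For every measurable $\phi$ with $|\phi|\le1$,
\[
\E[L\,\phi(A+\chi)]=\E\bigl[L\bigl(\phi(A+\chi)-\phi(\chi)\bigr)\bigr]\le2\,\E\bigl[|L|\min\{1,A\delta_d\}\bigr].
\]
The supremum of the left side over $\phi$ is $\E|a-2\,\E q|$, and the right side tends to $0$ by dominated convergence. Hence
\begin{equation}\label{eq:low2}
\E[w^\top g]=2\,\E[\beta]\,\E[q]+o(1).
\end{equation}

\paragraph{The normalizing constant.}
In the integral defining $N$, choose coordinates in which $w$ is a nonnegative multiple of $e_1$ and the range of $\Pi$ lies in $\operatorname{span}\{e_1,\dots,e_{s_d}\}$. This gives
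\begin{equation}\label{eq:low3}
N\ge N_d\Bigl(\beta\frac{\norm Y^2}d\Bigr),\qquad N_d(b)\coloneqq\E\exp\Bigl(\sqrt{2qbd}\,\theta_1-q\sum_{i\le s_d}\theta_i^2\Bigr).
\end{equation}
By Jensen's inequality, $\log N_d\ge-\E q$. As $d\to\infty$, the variable $\sqrt d\,\theta_1$ converges in law to a standard normal $\zeta$ independent of $q$. The sum $\sum_{i\le s_d}\theta_i^2$ has mean $s_d/d$, so it tends to $0$ in probability. Fatou's lemma therefore shows that, whenever $b_d\to b$,
\begin{equation}\label{eq:fatou}
\liminf_{d\to\infty}N_d(b_d)\ge\E e^{\sqrt{2qb}\,\zeta}=\E e^{bq}.
\end{equation}

\paragraph{Conclusion.}
Combining \eqref{eq:risk}--\eqref{eq:low3} gives
\[
\cR\ge\E\Bigl[(1-2\beta)\,\E q+\log N_d\bigl(\beta\norm Y^2/d\bigr)\Bigr]-o(1),
\]
and the expression in brackets is at least $-2\,\E q$. Take any sequence of rules, and pass to a subsequence along which $\cR$ tends to its lower limit. Since $\beta\in[0,1]$ and $\norm Y^2/d\to1$ in probability, along a further subsequence $(\beta,\norm Y^2/d)$ converges in law to some $(\beta_\infty,1)$. Skorokhod's representation theorem, \eqref{eq:fatou} and Fatou's lemma give
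\[
\liminf_{d\to\infty}\cR\ge\E F_\mu(\beta_\infty)\ge\min_{[0,1]}F_\mu.
\]
This proves (c). For the $\alpha$-tempered rule with $\cW=\{0\}$ and $m=0$, the variable $\beta$ is the squared cosine between $Y$ and $\sqrt\alpha\,Y+\sqrt{1-\alpha}\,\xi$. By the law of large numbers it tends to $\alpha$ in probability. So $\beta_\infty=\alpha$, which proves (b). \qed

\end{document}
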